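# When Can a Relation Be Validated? Unlabeled Accomplices, Tribes, and a Sharp Label Threshold in Multi-Relational Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial validation decides whether to trust a relation by attacking held-out fraud nodes. Dongmo and Fokam Ninyim (2026) show that, with $n$ validation nodes per class, it selects among $K$ detectors with regret of order $t=\sqrt{\log K/n}$ in worst-case AUC. Their attacker deletes ties to accomplices, so simulating it requires the labels of each validation node's neighbors. We determine how far the guarantee extends when each neighbor is labeled independently with known probability $\rho$ and the attacker can afford $k$ deletions. We keep their assumptions of i.i.d. validation nodes and fixed benign scores.

For fixed $k$ and $\rho$, in the worst case over detectors and populations, the rate $t$ is attainable if and only if $q=\rho^k\ge1/2$. Below this threshold the minimax regret has order $t^{q/(1-q)}/\sqrt{\log(1/t)}$. The lower bound holds for one-hidden-layer networks on relations of polylogarithmic degree. The matching upper bound rests on a structure theorem: the probability that a $p$-random set contains no edge of a hypergraph with edges of size at most $k$ is a nonnegative combination of the functions $(1-p^k)^m$. For linear relational models with a fixed number of relations, the threshold moves to $\rho=1/2$ for every $k$.

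## 1 Introduction

Fraudsters edit their relations to evade graph detectors (Dou et al., 2020), and a defense is credible only if it has been tested against a strong attack (Tramèr et al., 2020; Mujkanovic et al., 2022). Dongmo and Fokam Ninyim (2026), henceforth DF, attach a price to each edit. They show that a detector which gains from the graph on clean data can fall below a graph-free detector under attack, a situation they call the *trust trap*. Their safeguard is to attack every candidate on validation nodes and keep the best one, and their Proposition 5 bounds the regret of that choice.

The bound takes the attacked score of each validation node as observed. That score depends on which of the node's neighbors are fraudulent, because only those ties may be deleted. The fraudster knows its accomplices, while the platform has usually labeled only some of them. Ignoring unlabeled neighbors weakens the simulated attack and can hide a trap. Counting all of them as accomplices can condemn a safe relation. We therefore ask: *what fraction of the neighbors must be labeled before any rule can validate a relation at the usual rate?*

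**Contributions.** There are two main results.

**(i) Every pattern of evasion is a mixture of tribes** (Theorem 1). The sets of at most $k$ accomplices whose deletion lets a node evade can overlap in any way. Under random labeling, they nevertheless behave exactly like a random number of disjoint sets of size $k$.

**(ii) The label threshold is $\rho^k=1/2$** (Theorem 2). For fixed $k$ and $\rho$, we find the minimax regret up to constants, jointly in $n$ and $K$. At or above the threshold, DF's rate is attainable and optimal. Below it, every rule is polynomially slower on some instance.

*Further results.* The same rate governs estimating the acceptance probability of a width-$k$ DNF from samples with erasures (Corollary 1). Linear models have threshold $\rho=1/2$ when the number of relations is fixed, and polylogarithmically many relations make them as hard as arbitrary detectors (Theorem 3).

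*Protocol.* Strictly above the threshold, a ban-and-retry procedure attains the optimal rate with a constant expected number of exact attacks per node and candidate (Proposition 1).

**What the proofs cover.** The upper bounds hold for every population and every fixed set of candidates in the model of Section 2. The lower bounds are constructions and make no claim about benchmark graphs. For $k=1$ the problem is essentially lossy population recovery, whose exponent is known (Polyanskiy et al., 2017; see also De et al., 2017). Our contribution concerns $k\ge2$, where evasion sets overlap.

## 2 Problem Setup

We use DF's target-side model. A fraudulent node has budget $B$. On relation $r\in\{1,\dots,R\}$ it pays $c_r^+$ to inject an edge and $c_r^-$ to delete an edge to an accomplice. Its score depends only on its own edits, and benign scores do not move. Let $k\ge1$ be an integer with $\lfloor B/\min_rc_r^-\rfloor\le k$.

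A fraudulent node is a pair $(\omega,A)$. The *view* $\omega$ holds everything that is visible without labels: features, a finite neighbor set $\mathcal N(\omega)$, and the finitely many admissible injections. The set $A\subseteq\mathcal N(\omega)$ holds the accomplices. A benign node has a view $\omega'$. A *population* is an arbitrary law for $(\omega,A)$ together with an arbitrary law for $\omega'$.

For a detector $f$, let $f(\omega')$ be the benign score. Let $f(\omega,S)$ be the lowest score reachable within budget when only ties to nodes of $S$ may be deleted. Since at most $k$ deletions are affordable,

$$f(\omega,S)=\min_{D\subseteq S,\ |D|\le k}f(\omega,D).\tag{1}$$

For a fraud–benign pair, put $\phi(S)=\mathbb 1[f(\omega,S)>f(\omega')]$. The worst-case AUC is $\mathrm{AUC}(f)=\mathbb E\,\phi(A)$, with the two nodes independent. Ties count as errors; averaging with the weak inequality gives the same rates for half credit.

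An *evasion set* is a set $D$ with $|D|\le k$ and $\phi(D)=0$. By (1), $\phi(S)=1$ exactly when $S$ contains no evasion set.

The validator receives $n$ independent fraud–benign pairs. It sees both views and the labels of a set $L\subseteq\mathcal N(\omega)$. This set contains each neighbor with known probability $\rho\in(0,1]$, independently of everything else. The *known accomplices* are $Y=A\cap L$.

**Definition 1 (Validation regret).** An *instance* consists of relations, costs, a budget, and $K\ge2$ fixed candidates $f_0,\dots,f_{K-1}$. Its regret is

$$\mathrm{Reg}_n=\inf_{\hat\jmath}\ \sup_{\text{populations}}\ \mathbb E\Big[\max_j\mathrm{AUC}(f_j)-\mathrm{AUC}(f_{\hat\jmath})\Big],$$

where $\hat\jmath$ ranges over all selection rules, possibly randomized.

## 3 Theory

**Kinds of statement.** Theorem 1 is an exact identity. The other results are rates in $t=\sqrt{\log K/n}$, expressed through

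$$\psi_q(t)=\begin{cases}t,&q\ge1/2,\\ t^{q/(1-q)}\big/\sqrt{\log(1/t)},&q<1/2.\end{cases}$$

The positive constants $c,C,t_0$ depend only on $k$ and $\rho$ unless stated otherwise, and may change between occurrences. Proofs are in Appendix A.

### 3.1 The structure of evasion

Let $H$ be a family of subsets of a finite set $V$, and let $H[S]$ consist of the members contained in $S$. Let $V_p$ contain each element of $V$ independently with probability $p$, and define the polynomial

$$F_H(p)=\Pr\big(H[V_p]=\emptyset\big).$$

If $H$ consists of $m$ disjoint sets of size $k$, which are the *tribes* of Ben-Or and Linial (1985), then $F_H(p)=(1-p^k)^m$.

**Theorem 1 (Mixture of tribes).** *Suppose every member of $H$ has size at most $k$.*

*(a) There is a unique sequence $\mu_H(m)\ge0$ such that*

$$F_H(p)=\sum_{m\ge0}\mu_H(m)\,(1-p^k)^m\qquad(0\le p\le1).$$

*Its sum is $1$, unless $\emptyset\in H$, in which case it vanishes. Moreover $\mu_H(0)=\mathbb 1[H=\emptyset]$.*

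*(b) With $q=\rho^k$, for every $j\ge0$,*

$$\mathbb E\,\mu_{H[V_\rho]}(j)=\sum_{m\ge j}\mu_H(m)\binom mjq^j(1-q)^{m-j}.$$

For example, take $k=2$ and $H=\{\{1,2\},\{2,3\}\}$. Then $F_H(p)=1-2p^2+p^3$ and $\mu_H=(0,\frac12,\frac38,\frac1{16},\frac3{128},\dots)$. The number of tribes can thus be unbounded even when there are only two sets.

Apply the theorem to the evasion sets inside $A$, and suppose injections alone do not suffice to evade. The node then has a hidden count $M\sim\mu_H$, and it is ranked correctly exactly when $M=0$. By (b), the validator can generate from $Y$ a count distributed as $\mathrm{Bin}(M,q)$. Validation of any detector therefore reduces to estimating $\Pr(M=0)$ from binomially thinned counts.

### 3.2 The label threshold

**Theorem 2 (Minimax regret).** *Let $q=\rho^k$, $K\ge2$, and $t\le t_0$.*

*(a) Every instance has $\mathrm{Reg}_n\le C\psi_q(t)$.*

*(b) Some instance has $\mathrm{Reg}_n\ge c\,\psi_q(t)$. In it, injections are unaffordable, $f_0$ is graph-free, and every other candidate is a one-hidden-layer ReLU network applied to the neighbor mean of its own relation. In the hard populations, $f_0$ is the optimal graph-free detector, the other candidates have clean AUC $1$, and each relation has degree at most $C\log^5(1/t)$.*

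For $K=2$, part (b) produces two populations that no rule tells apart reliably. In one, the graph detector is in a trust trap. In the other, it beats the graph-free detector under every attack. Both margins are at least $c\,\psi_q(t)$.

The quantity $\rho^k$ is the probability that an evasion set of size $k$ is labeled in full. The construction adds decoy sets, each with one benign member, so that a partly labeled evasion set reveals almost nothing. Theorem 1 shows that no pattern of overlaps can be harder than this.

The argument does not depend on graphs or on monotonicity.

**Corollary 1 (DNFs under erasures).** *Draw $n$ i.i.d. Boolean vectors from an unknown law, and reveal each coordinate independently with probability $\rho$. For large $n$, the acceptance probability of any given DNF of width at most $k$ can be estimated with expected absolute error at most $C\psi_{\rho^k}(n^{-1/2})$. For a tribes formula on $O(\log^5n)$ variables, every estimator has expected absolute error at least $c\,\psi_{\rho^k}(n^{-1/2})$ under some law.*

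### 3.3 Linear relational models

A linear relational model scores $w_0^\top x_v+\sum_rw_r^\top\bar x_{v,r}$, where $\bar x_{v,r}$ is the neighbor mean on relation $r$ and an empty mean is $0$. As in DF, each relation term may be gated by the degree after the attack.

**Theorem 3 (Linear models).** *Consider instances whose candidates are all linear, and let $t\le t_0$.*

*(a) If $\rho>1/2$, then $\mathrm{Reg}_n\le4(2\rho-1)^{-kR}\,t$. If $\rho\le1/2$, then $\mathrm{Reg}_n\le C\,t^{\rho/(1-\rho)}\log^{kR+1}(1/t)$, where $C$ also depends on $R$.*

*(b) For every $k$, some instance with $R=1$ and $K=2$ has $\mathrm{Reg}_n\ge c\,\psi_\rho(t)$.*

*(c) Some instance with $K=2$, $R\le C\log^5(1/t)$, and no gates has $\mathrm{Reg}_n\ge c\,\psi_{\rho^k}(t)$.*

With a fixed number of relations, the deletion budget therefore does not affect the exponent. The attacker of a linear model deletes accomplices in a fixed order on each relation, so a few leading accomplices decide the outcome. With many relations, each relation can act as one tribe, and this advantage disappears.

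## 4 Validation by Ban and Retry

Computing $\mu_H$ directly takes time exponential in the number of known accomplices. The following procedure avoids this when $\rho^k\ge1/2$. It uses an *exact attack*, meaning a routine that, given $S$, returns an evasion set inside $S$ or reports that none exists. For linear models, DF's Proposition 3 provides one when costs lie on a grid.

Fix a candidate and a validation pair. Start with allowed set $S=Y$, pinned set $T=\emptyset$, and sign $+1$.

**(1) Attack.** Run the attack on $S$. If it fails, output the sign.

**(2) Ban.** Otherwise it returns an evasion set $D$. List $D\setminus T$ as $u_1,\dots,u_l$, and choose index $i$ with probability $(1-\rho)\rho^{-i}$. With the remaining probability $2-\rho^{-l}$, output $0$.

**(3) Retry.** Remove $u_i$ from $S$, add $u_1,\dots,u_{i-1}$ to $T$, flip the sign, and return to (1).

The rule selects the candidate with the largest average output.

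**Proposition 1 (Few attacks suffice).** *Let $q=\rho^k$ and assume an exact attack is available.*

*(a) If $q\ge1/2$, the output is an unbiased estimate of $\mathrm{AUC}(f)$. With probability at least $1-\delta$, the selected candidate is within $2\sqrt{2\log(2K/\delta)/n}$ of the best. Each run makes at most $|Y|+1$ attacks, and at most $q/(2q-1)$ in expectation if $q>1/2$.*

*(b) If $q<1/2$ and $0<\gamma'<q/(1-q)$, then for $t\le t_0$ some rule has expected regret at most $Ct^{\gamma'}$ and makes at most $t^{-C}$ attacks per pair and candidate. Here the constants also depend on $\gamma'$.*

The bound in (a) is $\sqrt2$ times DF's bound for fully labeled neighborhoods with $n$ nodes per class.

## 5 Examples

We report no experiments. The numbers below follow from the formulas.

**Both naive evaluations can fail.** Suppose every fraudulent node has a single evasion set, made of $k$ accomplices. The worst-case AUC is $0$, but an attack restricted to known accomplices reports $1-\rho^k$ on average. This is $0.87$ for $\rho=0.6$ and $k=4$.

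Suppose instead that every fraudulent node has $N$ disjoint evasion sets of size $k$ and no accomplices. The worst-case AUC is $1$. Counting unlabeled neighbors as accomplices reports $(1-(1-\rho)^k)^N$, which tends to $0$ as $N$ grows whenever $\rho<1$.

**The threshold is high at small budgets.** Table 1 uses DF's cost profiles. It takes $\rho=0.6$, the combined share of training and validation nodes in their splits.

*Table 1. Label threshold, and worst-case regret at $\rho=0.6$ for fixed $K$, omitting logarithms. The dataset names identify cost profiles only.*

| Cost profile | $k$ | Threshold $2^{-1/k}$ | Regret |
|---|---|---|---|
| Tolokers, P1, $B=2$ | 2 | 0.707 | $n^{-0.281}$ |
| YelpChi, P1, $B=2$ | 4 | 0.841 | $n^{-0.074}$ |
| YelpChi, P2, $B=20$ | 5 | 0.871 | $n^{-0.042}$ |
| Amazon, P2, $B=20$ | 10 | 0.933 | $n^{-0.003}$ |

**Where labels are placed matters.** A platform could spend the same expected number of labels on the complete neighborhoods of a $\rho$ fraction of its validation fraud. DF's proposition then gives regret $O(t/\sqrt\rho)$ for every $k$. Below the threshold, this design is polynomially better in the worst case than any use of independently scattered labels.

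## 6 Related Work

**Validation of graph fraud detectors.** The threat model, the trust trap, and the fully observed guarantee are due to DF. Liu et al. (2026) combine validation-based selection with explicit limits on the neighbor labels that a detector may use. Work on adaptive attacks (Tramèr et al., 2020; Mujkanovic et al., 2022) addresses evaluations that search too weakly. Our lower bound applies even when the search is exact.

**Population recovery.** Dvir et al. (2012) introduced the estimation of a string's probability from samples with erasures, and Moitra and Saks (2013) gave a polynomial algorithm at every erasure rate. The closest results to ours are those of Polyanskiy et al. (2017), who determined the error $n^{-\frac12\min\{1,\rho/(1-\rho)\}}$ up to logarithms; see also De et al. (2017) and Polyanskiy and Wu (2019). This is the width-one case of Corollary 1.

Our one-dimensional estimates follow their complex-analytic method. In particular, the exponential test function, its dilation, and the geometric reference law in Lemma 2 are adapted from that line of work. What we add is the exact reduction for every width, the decoy construction showing that it is tight, and the separate threshold for linear models. Erasures also appear in recent work on learning (*Learning with erasures*, 2026).

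**Extrapolation from subsamples.** Alternating unbiased estimators that become unstable once less than half of the data is observed go back at least to Good and Toulmin (1956). Eriksson (2026) gives recent bounds for the unseen species problem, and Klusowski and Wu (2020) estimate component counts from sampled subgraphs. Ban and retry samples one path of such an alternating sum, organized by the standard bounded search tree for hitting sets.

**Random subsets of hypergraphs.** Mousset et al. (2020) approximate $F_H(p)$ asymptotically, and Scott and Sokal (2014) study complete monotonicity for inverse powers of combinatorial polynomials. Theorem 1 says that $F_H$ is completely monotone as a function of $p^k$, a statement we have not seen elsewhere. Its proof iterates the formula of Russo (1981). The decomposition behind Theorem 3(a) is in the style of Clarkson and Shor (1989).

## 7 Conclusion and Limitations

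When accomplices are labeled at random, the square-root guarantee for adversarial validation extends to all detectors exactly as far as $\rho^k=1/2$. Beyond that point, disjoint evasion sets hidden among decoys are the hardest case, and they determine the optimal rate.

**Limitations.** We assume that labels are missing independently at a known rate, that validation nodes are independent, and that the candidates are fixed in advance. Shared neighbors, targeted investigations, and candidates trained on the same labels fall outside the model. The upper bounds need an evaluation satisfying (1), which a heuristic attack may violate. The lower bounds use growing degrees or relation counts, and a correct parametric model of who is an accomplice could avoid them. Constants depend on $k$ and $\rho$ and are not optimized. For linear models with a fixed number of relations and $\rho\le1/2$, a polylogarithmic gap remains.

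## Impact Statement

These results concern how a defender should collect and use labels when auditing a fraud detector. They provide no new attack on a deployed system and use no data.

## A Proofs

Throughout, $q=\rho^k$, and $\gamma=q/(1-q)$ when $q<1/2$. For a fixed candidate and pair, $F_S$ and $\mu_S$ refer to the family of evasion sets contained in $S$. Thus $F_S(1)=\phi(S)$. A $p$-random subset of a $\rho$-random subset is $\rho p$-random, so conditionally on $(\omega,A,\omega')$ we have the polynomial identity

$$\mathbb E\,F_Y(z)=F_A(\rho z),\qquad z\in\mathbb C.\tag{2}$$

**From pair estimates to regret.** Suppose each candidate has an observable statistic $\hat\phi$ of a pair such that $|\hat\phi|\le U$ and $|\mathbb E[\hat\phi\mid\omega,A,\omega']-\phi(A)|\le b$. Select the candidate with the largest average over the $n$ pairs. By Hoeffding's lemma, the expected largest deviation of the $K$ averages from their means is at most $U\sqrt{2\log(2K)/n}\le2Ut$. Regret is at most twice the largest estimation error, so

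$$\mathrm{Reg}_n\le2b+4Ut.\tag{3}$$

**Proof of Theorem 1.** (a) Put $G_H(s)=F_H((1-s)^{1/k})$, which is analytic for $|s|<1$. We show that all its derivatives at $0$ are nonnegative.

Call $i\in V$ *pivotal* if $V_p\setminus\{i\}$ contains no member of $H$ while $V_p\cup\{i\}$ contains one. Russo's formula states that

$$-F_H'(p)=\sum_{i\in V}\Pr(i\text{ is pivotal}).$$

List the members containing $i$ as $e_{i,1},e_{i,2},\dots$, and split the pivotal event according to the first of them that lies in $V_p\cup\{i\}$. The $j$-th part is the intersection of two events. The first is $e_{i,j}\setminus\{i\}\subseteq V_p$. The second is that $V_p\setminus e_{i,j}$ contains no member of

$$H_{i,j}=\big\{e\setminus e_{i,j}:\ e\in H,\ \ i\notin e\ \text{ or }\ e\in\{e_{i,1},\dots,e_{i,j-1}\}\big\}.$$

These events involve disjoint coordinates, so

$$-F_H'(p)=\sum_{i,j}p^{|e_{i,j}|-1}F_{H_{i,j}}(p).$$

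With $p=(1-s)^{1/k}$ we have $dp/ds=-p^{1-k}/k$, and hence

$$G_H'(s)=\frac1k\sum_{i,j}(1-s)^{-(k-|e_{i,j}|)/k}\,G_{H_{i,j}}(s).\tag{4}$$

Let $\mathcal C$ be the set of finite nonnegative combinations of functions $(1-s)^{-a}G_{H'}(s)$, where $a\ge0$ and the members of $H'$ have size at most $k$. Each $H_{i,j}$ is such a family, and $|e_{i,j}|\le k$. By (4) and the product rule, $\mathcal C$ is closed under differentiation. Every function in $\mathcal C$ is nonnegative at $0$. The Taylor coefficients $\mu_H(m)$ of $G_H$ are therefore nonnegative.

Letting $s\uparrow1$ gives $\sum_m\mu_H(m)=F_H(0)=\mathbb 1[\emptyset\notin H]$. Also $\mu_H(0)=F_H(1)=\mathbb 1[H=\emptyset]$. Uniqueness is that of Taylor coefficients.

(b) As in (2), $\mathbb EF_{H[V_\rho]}(p)=F_H(\rho p)$. If $s=1-p^k$, then $1-(\rho p)^k=1-q+qs$. Hence

$$\mathbb E\,G_{H[V_\rho]}(s)=\sum_m\mu_H(m)(1-q+qs)^m.$$

Compare the coefficients of $s^j$. $\square$

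**Lemma 1 (Inverting a thinning).** *Let $q<1/2$, $a=1/(2q)$, and $\beta\ge1$. There is a real sequence $g$ with*

$$\sup_j|g(j)|\le C\beta^{-1/2}e^{\beta(a-1)},\qquad\sup_m\big|\mathbb E\,g(\mathrm{Bin}(m,q))-\mathbb 1[m=0]\big|\le C\beta^{-1/2}e^{-\beta/2}.$$

**Proof.** Let

$$h(u)=\frac{(2u-1)(a-u)}{a-1}\cdot\frac{e^{(u-1)^2}}{u-1}.$$

This function has residue $1$ at $u=1$, vanishes at $1/2$ and at $a$, and has Gaussian decay in vertical strips. With lines oriented upward, define

$$g(j)=\frac1{2\pi\mathrm i}\int_{\Re u=a}\Big(1-\frac1{qu}\Big)^je^{\beta(u-1)}h(u)\,du,\qquad I_x(m)=\frac1{2\pi\mathrm i}\int_{\Re u=x}\Big(1-\frac1u\Big)^me^{\beta(u-1)}h(u)\,du.$$

Conjugate symmetry makes $g$ real. The binomial theorem gives $\mathbb Eg(\mathrm{Bin}(m,q))=I_a(m)$, and the residue theorem gives $I_a(m)=\mathbb 1[m=0]+I_{1/2}(m)$. It remains to bound $g(m)$ and $I_{1/2}(m)$.

Substitute $qu=\frac12+\mathrm iy$ in the former and $u=\frac12+\mathrm iy$ in the latter. Since $1-1/(\frac12+\mathrm iy)=-e^{-2\mathrm i\arctan2y}$, they equal, up to sign, $e^{\beta(a-1)}$ and $e^{-\beta/2}$ times an integral of the form

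$$\int_{\mathbb R}e^{\mathrm i\theta(y)}\eta(y)\,dy,\qquad\theta(y)=\lambda y-2m\arctan2y.$$

Here $\lambda$ is $\beta/q$ or $\beta$, and $\eta$ is a Schwartz function, depending only on $q$, with $\eta(0)=0$. We show that this integral is $O(\lambda^{-1/2})$ uniformly in $m$.

We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). Suppose $|\theta^{(d)}|\ge\Lambda$ on an interval, where either $d=2$, or $d=1$ and $\theta'$ is monotone. Then the integral over that interval has modulus at most $C\Lambda^{-1/d}(\sup|\eta|+\int|\eta'|)$, with the supremum and integral taken on the interval.

If $m\le\lambda/8$, then $\theta'=\lambda-4m/(1+4y^2)$ is at least $\lambda/2$ and is monotone on each half-line. The integral is then $O(1/\lambda)$.

If $m>\lambda/8$, consider the intervals $2^l\le|y|\le2^{l+1}$ for $l\in\mathbb Z$, and put $\epsilon_l=\min(2^l,2^{-3l})$. On these intervals,

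$$|\theta''|=\frac{32m|y|}{(1+4y^2)^2}\ge c\lambda\epsilon_l,\qquad\sup|\eta|+\int|\eta'|\le C\epsilon_l.$$

The total is at most $C\lambda^{-1/2}\sum_l\epsilon_l^{1/2}\le C\lambda^{-1/2}$. $\square$

**Proof of Theorem 2(a).** For a bounded sequence $g$, use the observable statistic $\hat\phi=\sum_jg(j)\mu_Y(j)$. By Theorem 1, $|\hat\phi|\le\sup|g|$ and

$$\mathbb E[\hat\phi\mid\omega,A,\omega']-\phi(A)=\sum_m\mu_A(m)\Big(\mathbb E\,g(\mathrm{Bin}(m,q))-\mathbb 1[m=0]\Big).$$

The weights $\mu_A(m)$ are nonnegative and sum to at most $1$.

If $q\ge1/2$, take $g(j)=(1-1/q)^j$. Then $U=1$ and $b=0$, so (3) gives regret at most $4t$.

If $q<1/2$, take $g$ from Lemma 1 with $\beta=2\gamma\log(1/t)$. Then $e^{-\beta/2}=te^{\beta(a-1)}=t^\gamma$, so (3) gives regret at most $C\psi_q(t)$. $\square$

**Lemma 2 (Two hard laws).** *For $t\le t_0$ there are $N\le C\log^5(1/t)$ and two laws $P_0,P_1$ for a subset $A$ of $N$ disjoint blocks of size $k$ with the following property. Let $\alpha_i$ be the probability under $P_i$ that $A$ contains no whole block, and let $Q_i$ be the law of $(L,A\cap L)$. Then*

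$$\alpha_0\ge\tfrac12,\qquad\alpha_1-\alpha_0\ge c\,\psi_q(t),\qquad\chi^2(Q_1\|Q_0)\le t^2/2.$$

**Proof.** If $q\ge1/2$, take $N=1$. Let $A$ be the whole block with probability $1/4$ under $P_0$ and $(1-t)/4$ under $P_1$, and let it be empty otherwise. Even if $A$ is observed, the divergence is only $t^2/3$.

Now let $q<1/2$. Write $\mathrm{TD}(Q_0,Q_1)=\sum(Q_1-Q_0)^2/(Q_1+Q_0)$. This is an $f$-divergence, so it does not increase under a common randomized map. Also

$$\chi^2\big(Q_1\,\big\|\,\tfrac12(Q_0+Q_1)\big)=\tfrac12\mathrm{TD}(Q_0,Q_1).$$

It therefore suffices to achieve $\mathrm{TD}\le t^2$ and then replace $P_0$ by $\frac12(P_0+P_1)$, which halves the gap.

For a large $\beta$ to be chosen, set

$$\xi=1-\frac1\beta,\quad m_*=\Big\lceil\frac{2\beta^2}q\Big\rceil,\quad i_*=\frac{2(m_*+1)}q,\quad\lambda=\frac{32\,i_*^2\beta}q,\quad\Lambda=\frac{k\lambda}{1-q},\quad N=m_*+\lceil2\Lambda\rceil.$$

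Then $N=O(\beta^5)$.

*Step 1: the number of whole blocks.* The function

$$E_\beta(z)=\exp\Big(\frac\beta2-\frac\beta{1-z}\Big)=\sum_m\varphi_mz^m$$

has modulus at most $1$ on the unit disc, so $\sum_m\varphi_m^2\le1$. Define a signed sequence $\Delta$, supported on $\{0,\dots,m_*\}$, by

$$\sum_m\Delta_ms^m=\beta^{-1/2}(1-s)\sum_{m<m_*}\varphi_m\xi^ms^m.$$

Then $\sum_m\Delta_m=0$ and $\Delta_0=\beta^{-1/2}e^{-\beta/2}$. Cauchy–Schwarz gives $\|\Delta\|_1\le2\beta^{-1/2}(1-\xi^2)^{-1/2}\le2$.

Let $\nu_m=(1-\xi)\xi^m$, and let $\Delta_\pm$ be the positive and negative parts of $\Delta$. The measures $\frac14(\nu+\Delta_+)$ and $\frac14(\nu+\Delta_-)$ have the same mass, which is at most $1/2$. Add the missing mass at $0$ to obtain laws $\pi_1$ and $\pi_0$. They satisfy

$$\pi_1-\pi_0=\Delta/4,\qquad\pi_i\ge\nu/4,\qquad\pi_i(0)\ge1/2.$$

*Step 2: thinning nearly erases $\Delta$.* A tilde denotes binomial thinning, which substitutes $1-q+qs$ for $s$ in a generating function. Put $\tau=1-\xi+\xi q$, $\xi'=\xi q/\tau$, and $\beta'=\beta/\tau$. Since $1-\xi(1-q+qs)=\tau(1-\xi's)$,

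$$\tilde\nu_j=(1-\xi')\xi'^j,\qquad E_\beta\big(\xi(1-q+qs)\big)=e^{-(\beta'-\beta)/2}E_{\beta'}(\xi's).$$

Moreover $1-\xi'\ge1/\beta$, $\xi'\ge q/2$, and $\beta'\ge\beta/q-1/q^2$. Write $\|x\|_*^2=\sum_jx_j^2/\tilde\nu_j$.

Let $\Delta^\infty$ be defined like $\Delta$ but without truncation. Its thinning has generating function $\beta^{-1/2}q(1-s)e^{-(\beta'-\beta)/2}E_{\beta'}(\xi's)$. The squared coefficients of $E_{\beta'}$ sum to at most $1$, so

$$\|\tilde\Delta^\infty\|_*^2\le\frac{2(1+1/\xi')}{\beta(1-\xi')}\,e^{-(\beta'-\beta)}\le Ce^{-\beta/\gamma}.$$

The remainder $\Gamma=\Delta^\infty-\Delta$ satisfies $|\Gamma_m|\le3\beta\nu_m\mathbb 1[m\ge m_*]$. Hence $|\tilde\Gamma|\le3\beta\tilde\nu$, and

$$\|\tilde\Gamma\|_*^2\le3\beta\|\Gamma\|_1\le9\beta^2\xi^{m_*}\le9\beta^2e^{-2\beta/q}.$$

Combining the two bounds gives

$$\|\tilde\Delta\|_*^2\le Ce^{-\beta/\gamma}.\tag{5}$$

*Step 3: decoys.* To sample from $P_i$, take $M\sim\pi_i$ blocks made wholly of accomplices. Add an independent $\mathrm{Poisson}(\Lambda)$ number of *decoys*, each with $k-1$ accomplices and one benign member in a uniformly random position. Pad with wholly benign blocks to reach $N$ blocks, and shuffle the blocks. If there are already more than $N$ blocks before padding, set $A=\emptyset$ instead.

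This overflow has probability at most $\xi^{m_*}+e^{-\Lambda/3}=o(\Delta_0)$. For large $\beta$ we thus have $\alpha_0\ge1/2$ and $\alpha_1-\alpha_0\ge\Delta_0/8$.

Each block is observed as a pattern in $\{\text{fraud},\text{benign},\text{unlabeled}\}^k$. Let $\sigma$ be the law of a whole block's pattern, given that the block is not fully labeled. A decoy shows any such pattern with at least $1/k$ times the probability that a whole block does, because its benign member only needs to occupy an unlabeled position. A decoy's pattern therefore has law

$$\tfrac{1-q}k\,\sigma+\big(1-\tfrac{1-q}k\big)\sigma'$$

for some law $\sigma'$. By Poisson splitting, the multiset of patterns before padding consists of:

- $J\sim\mathrm{Bin}(M,q)$ fully labeled whole blocks;
- $W=M-J+Z$ independent draws from $\sigma$, where $Z\sim\mathrm{Poisson}(\lambda)$ is independent of $(M,J)$;
- an independent $\mathrm{Poisson}(\Lambda-\lambda)$ number of draws from $\sigma'$.

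The size of this multiset determines padding and overflow. So the observation is a randomized function of $(J,W)$, and it is the same function under both laws. It suffices to bound $\mathrm{TD}$ between the laws $\bar Q_0,\bar Q_1$ of $(J,W)$.

*Step 4: the count $W$ adds little.* Let $\mathsf p$ be the $\mathrm{Poisson}(\lambda)$ mass function. Then

$$(\bar Q_1-\bar Q_0)(j,w)=\frac14\sum_id_j(i)\,\mathsf p(w-i),\qquad d_j(i)=\Delta_{i+j}\binom{i+j}jq^j(1-q)^i.$$

This difference vanishes for $j>m_*$.

In terms of falling factorials, $\mathsf p(w-i)/\mathsf p(w)=(w)_i/\lambda^i$. The identities $(w)_i(w)_{i'}=\sum_l\binom il\binom{i'}ll!\,(w)_{i+i'-l}$ and $\mathbb E(Z)_i=\lambda^i$ give

$$\sum_w\frac{\mathsf p(w-i)\,\mathsf p(w-i')}{\mathsf p(w)}=\sum_l\binom il\binom{i'}l\frac{l!}{\lambda^l}.$$

Also,

$$\sum_id_j(i)\binom il=\binom{j+l}l\Big(\frac{1-q}q\Big)^l\tilde\Delta_{j+l}.$$

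This is zero unless $j+l\le m_*$, in which case $\binom{j+l}l\le m_*^l/l!$. Using $\tilde\nu_j\ge\tilde\nu_{j+l}$ and $\lambda\ge m_*^2/q^2$, we obtain

$$\sum_{j,w}\frac{(\bar Q_1-\bar Q_0)(j,w)^2}{\tilde\nu_j\,\mathsf p(w)}\le\frac1{16}\sum_l\frac1{l!}\Big(\frac{m_*^2}{q^2\lambda}\Big)^l\|\tilde\Delta\|_*^2\le\frac e{16}\|\tilde\Delta\|_*^2.\tag{6}$$

Next we compare the denominator in (6) with $\bar Q_0$ and $\bar Q_1$. Suppose $j\le m_*$ and $w\ge\lambda-\lambda/(4i_*)$. If $M\sim\nu$, then given $J=j$ the variable $M-J$ is negative binomial, with mean

$$(j+1)\frac{\xi(1-q)}{1-\xi(1-q)}\le\frac{i_*}2.$$

By Markov's inequality, it is at most $i_*$ with probability at least $1/2$. For $i\le i_*$,

$$\frac{\mathsf p(w-i)}{\mathsf p(w)}\ge\Big(1-\frac1{4i_*}-\frac{i_*}\lambda\Big)^{i}\ge\frac34-\frac{i_*^2}\lambda\ge\frac12.$$

Since $\pi_0,\pi_1\ge\nu/4$, both $\bar Q_0(j,w)$ and $\bar Q_1(j,w)$ are at least $\tilde\nu_j\mathsf p(w)/16$.

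The remaining values of $w$ contribute to $\mathrm{TD}$ at most their total mass under the two laws. Since $W\ge Z$, the Poisson lower tail bounds this mass by $2\exp(-\lambda/(32i_*^2))=2e^{-\beta/q}$. With (5) and (6), this gives

$$\mathrm{TD}(\bar Q_0,\bar Q_1)\le C_1e^{-\beta/\gamma}$$

for a constant $C_1$. Choose $\beta=\gamma\log(C_1/t^2)$. Then $\mathrm{TD}\le t^2$ and $\Delta_0\ge c\,\psi_q(t)$. $\square$

**Proof of Theorem 2(b).** Take $N,P_0,P_1$ from Lemma 2. Use $K-1$ relations with disjoint neighbor sets, and set $B=k$, $c_r^-=1$, and $c_r^+>B$. On each relation, a fraudulent node has $N$ blocks of $k$ neighbors. The neighbors in block $i$ have the $i$-th unit vector of $\mathbb R^N$ as their feature. For $r\ge1$, define

$$f_r=\sum_{i=1}^N\min\{1,\ kN(\bar x_{v,r})_i\}=N-\sum_{i=1}^N\mathrm{ReLU}\big(1-kN(\bar x_{v,r})_i\big).$$

The score is $N$ as long as every block keeps a member, and it is $N-1$ once a whole block is deleted. Benign nodes have the same neighborhoods, except that the features of block $1$ are multiplied by $1/(2k)$. They score $N-\frac12$. Hence $f_r$ has clean AUC $1$, and its worst-case AUC is the probability that no block of relation $r$ consists wholly of accomplices.

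The evaluated nodes' own features are zero except for one additional, independent coordinate. It is a unit-variance Gaussian, with class means chosen so that its AUC is $(\alpha_0+\alpha_1)/2\in(\frac12,1)$. Let $f_0$ be this coordinate. Its likelihood ratio is increasing, so it is the optimal graph-free detector.

Define populations $0,\dots,K-1$, with accomplice sets independent across relations. In population $0$, every relation uses $P_0$. In population $j\ge1$, relation $j$ uses $P_1$ and the others use $P_0$. In population $j$, every choice other than $f_j$ loses at least $(\alpha_1-\alpha_0)/2$.

Let $\ell_j$ be the likelihood ratio of the validation data under population $j$ relative to population $0$. Then $\mathbb E_0\ell_j^2\le(1+t^2/2)^n\le\sqrt K$. By Cauchy–Schwarz, every rule satisfies

$$\frac1K\sum_j\Pr\nolimits_j(\hat\jmath=j)\le\frac1K\Big(\sum_j\mathbb E_0\ell_j^2\Big)^{1/2}\Big(\sum_j\Pr\nolimits_0(\hat\jmath=j)\Big)^{1/2}\le K^{-1/4}<0.85.\tag{7}$$

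In some population, the expected regret is therefore at least $0.075(\alpha_1-\alpha_0)\ge c\,\psi_q(t)$. $\square$

**Proof of Corollary 1.** For an input $x$, let $H$ consist of the variable sets of the terms that $x$ satisfies. The formula rejects $x$ exactly when $H=\emptyset$. If $L$ is the set of revealed coordinates, then $H[L]$ is observable. Average $\sum_jg(j)\mu_{H[L]}(j)$ over the sample, with $g$ chosen as in the proof of Theorem 2(a) for $t=n^{-1/2}$. This estimates the rejection probability with expected error at most $b+Ut\le C\psi_q(t)$.

For the lower bound, apply Lemma 2 with $t=\sqrt{\log2/n}$ to the formula whose terms are the blocks. An estimate with error below $(\alpha_1-\alpha_0)/2$ identifies the law. By (7) with $K=2$, this fails with probability at least $0.15$ under one of the two laws. $\square$

**Proof of Theorem 3.** (a) On each relation $r$, order the neighbors by decreasing $w_r^\top x_u$, breaking ties in a fixed way. For fixed edit counts, the denominator and the gate are fixed, so an optimal attack deletes the earliest available neighbors, as in DF's Proposition 3.

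Let $\mathrm{top}(S)$ be the union, over all relations, of the first $k$ members of $S$ on that relation (all of them if there are fewer). Then $\phi(S)=\phi(\mathrm{top}(S))$ and $|\mathrm{top}(S)|\le d:=kR$.

Fix $S$ and a value $T$ that $\mathrm{top}$ takes on subsets of $S$. Let $X_T$ consist of those $u\in S\setminus T$ that are among the first $k$ members of $T\cup\{u\}$ on some relation. A set $S'\subseteq S$ has $\mathrm{top}(S')=T$ exactly when it contains $T$ and avoids $X_T$. Therefore

$$F_S(z)=\sum_T\phi(T)\,z^{|T|}(1-z)^{|X_T|},\qquad\sum_Tp^{|T|}(1-p)^{|X_T|}=1\quad(0\le p\le1).$$

For $|1-z|<1$, take $p=1-|1-z|\le|z|$ and compare the two sums term by term:

$$|F_S(z)|\le\Big(\frac{|z|}{1-|1-z|}\Big)^d.\tag{8}$$

If $\rho>1/2$, use $\hat\phi=F_Y(1/\rho)$. It is unbiased by (2) and has modulus at most $(2\rho-1)^{-d}$ by (8). Now apply (3).

If $\rho\le1/2$, note that (8) gives, for $\Re u>1/2$,

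$$|F_S(1/u)|\le\big(|u|-|u-1|\big)^{-d}\le\Big(\frac{2|u|}{2\Re u-1}\Big)^d.$$

Let $\beta\ge4$ and $x=\frac12+\frac1\beta$, so that $x\le\frac34$ and $x/\rho\ge1+\frac2\beta$. Use the real statistic

$$\hat\phi=\frac1{2\pi\mathrm i}\int_{\Re u=x/\rho}F_Y\Big(\frac1{\rho u}\Big)\frac{e^{\beta(u-1)+(u-1)^2}}{u-1}\,du.$$

It satisfies $|\hat\phi|\le C\beta^{d+1}e^{\beta(1/(2\rho)-1)}$. By (2), its conditional mean is the same integral with $F_A(1/u)$ in place of $F_Y(1/(\rho u))$. Moving the line to $\Re u=x$ yields the residue $F_A(1)=\phi(A)$ and a remainder of modulus at most $C\beta^de^{-\beta/2}$. Take $\beta=\frac{2\rho}{1-\rho}\log(1/t)$ and apply (3).

(b) Apply Lemma 2 with block size $1$. Give each fraudulent node these $N$ neighbors with scalar feature $1$, and one further benign neighbor with feature $0$. Let $f_1$ be the neighbor mean. It equals $N/(N+1)$ without deletions and is at most $(N-1)/N$ after any deletion. Give benign nodes a mean strictly between these values. For every $k\ge1$, a node then evades exactly when it has an accomplice. The rest of the proof of Theorem 2(b) applies with $K=2$ and $q$ replaced by $\rho$.

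(c) Apply Lemma 2 with block size $k$. Put each block on its own relation, give all these neighbors scalar feature $1$, and let $f_1=\sum_{r=1}^N\bar x_{v,r}$. The score is $N$ unless a relation is emptied, in which case it is $N-1$. Give benign nodes score $N-\frac12$, and conclude as in Theorem 2(b). $\square$

**Proof of Proposition 1.** For $T\subseteq S$, let $F_{S,T}$ be the polynomial with $F_{S,T}(p)=\mathbb E\,\phi(T\cup(S\setminus T)_p)$. Thus $F_{Y,\emptyset}=F_Y$.

If the attack on $S$ fails, then $F_{S,T}\equiv1$. Otherwise it returns $D$, with $D\setminus T=\{u_1,\dots,u_l\}$ and $l\le k$. A set that contains $T$ and has $\phi=1$ must omit some $u_i$. Conditioning on the first one omitted gives

$$F_{S,T}(z)=\sum_{i=1}^lz^{i-1}(1-z)\,F_{S\setminus\{u_i\},\ T\cup\{u_1,\dots,u_{i-1}\}}(z).\tag{9}$$

(a) At $z=1/\rho$, the coefficients in (9) are $-(1-\rho)\rho^{-i}$. Their absolute values sum to $\rho^{-l}-1\le1/q-1\le1$, so the ban step is well defined. By induction on $|S|$, a run started at $(S,T)$ with sign $+1$ has mean $F_{S,T}(1/\rho)$. By (2), the output has conditional mean $F_A(1)=\phi(A)$.

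Outputs lie in $\{-1,0,1\}$, so Hoeffding's inequality and a union bound give the selection guarantee. Each retry removes an element of $S$, and each round leads to a retry with probability at most $1/q-1$. These two facts give the bounds on the number of attacks.

(b) Let $a=1/(2q)$ and $\beta=2\gamma\log(1/t)$. Fix a small $\kappa\in(0,1)$, and take $t$ small enough that $\kappa\beta\ge1$. Define

$$g(j)=\frac1{2\pi\mathrm i}\int_{\Re u=a+\kappa}\Big(1-\frac1{qu}\Big)^j\,\frac{e^{\beta(u-1)+\kappa\beta(u-1)^2}}{u-1}\,du.$$

Shift the contour as in Lemma 1 and bound each integrand by its modulus. This gives

$$b\le Ce^{-\beta/2+\kappa\beta/4},\qquad U\le Ce^{\beta(a-1)+\kappa\beta(1+a^2)}.$$

For sufficiently small $\kappa$, we have $b+Ut\le Ct^{\gamma'}$.

On the line $u=a+\kappa+\mathrm iy$, we have $|1-1/(qu)|^2=1-2q\kappa/|qu|^2$. Hence

$$|g(j)|\le e^{C\beta}\int_{\mathbb R}\exp\Big(-\frac{c\kappa j}{1+y^2}-\kappa\beta(1+y^2)\Big)dy\le Ce^{C\beta-\kappa\sqrt{2cj\beta}},$$

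where the last step applies the AM–GM inequality to the first term of the exponent and half of the second. So $|g(j)|\le e^{-\beta}$ for all $j>j_*$, for some integer $j_*=O(\beta/\kappa^2)$. Setting these entries to zero adds at most $e^{-\beta}$ to the bias.

The statistic $\sum_jg(j)\mu_Y(j)$ now needs only $\mu_Y(0),\dots,\mu_Y(j_*)$. These are determined by $F_Y(z)$ modulo $(1-z)^{j_*+1}$. Every application of (9) contributes a factor $1-z$, so it suffices to run the attack at recursion depths $0,\dots,j_*$. That takes at most $(j_*+1)k^{j_*}\le t^{-C}$ attacks, and (3) gives the regret bound. $\square$
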